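# Uniformly Valid Inference for All Individual Mediation Effects from Few Knockouts in Sparse, Well-Conditioned Linear Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the individual mediation effects of high-dimensional, interrelated mediators whose causal graph is unknown. Observational methods such as MIDA estimate an average over a Markov equivalence class, and they rely on faithfulness and on recovery of that class. Their purpose is to choose knockout experiments. We ask how much experimentation is then needed to learn the *true* effects.

Consider a linear structural equation model on $p$ variables with independent sub-Gaussian errors. Suppose that each mediator has at most $q$ mediator parents, and that the covariance matrix of the mediators, adjusted for treatment and covariates, has bounded eigenvalues. We use $n\ge N$ observational samples and one batch of $N$ samples in which a single mediator is knocked out and all variables are recorded. For fixed $q$, we construct simultaneous confidence intervals of length $O(\sqrt{\log p/N})$ for all individual mediation effects. The guarantee is non-asymptotic and uniform. It needs no faithfulness or minimal edge strength, and it allows $N\ll p$, so that almost no mediator is ever perturbed. For $n\asymp N\ll p$ the rate is minimax optimal.

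When $q$ bounds the total degree, we show that the price of sparsity is exponential in $q$ for one-batch designs, while $q+2$ adaptive rounds reduce it to $q^{O(\log q)}$. No design avoids a factor $\sqrt q$. The starting point is a deterministic inequality: the largest effects that the mediators can have, over all sparse explanations of the observational distribution, have a sum of squares bounded independently of $p$.

## 1. Introduction

A genomic study may involve thousands of genes that could transmit the effect of a treatment to a phenotype, and only a small share of them can be knocked out. Much of the interest in causal inference from high-dimensional observational data comes from the hope that such data can tell us which experiments to run. This was the motivation for the IDA method (Maathuis et al., 2009, 2010) and its extension to joint interventions (Nandy et al., 2017).

Chakrabortty, Nandy and Li (2018) brought this programme to mediation analysis. They defined the individual mediation effect $\eta_j$ of each mediator in an unknown directed acyclic graph (DAG), proposed the MIDA estimator, and derived its asymptotic distribution. Two gaps separate that theory from a confirmatory analysis.

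First, MIDA targets an average of possible effects over a Markov equivalence class. As its authors point out, error control for this average does not give error control for the true set of mediators.

Second, the class must be estimated consistently, which requires faithfulness. Faithfulness alone does not yield uniform consistency (Robins et al., 2003), and its quantitative strengthening excludes much of the parameter space (Uhler et al., 2013). Zhao (2026) studies the effect of a single weak edge on the length of honest intervals. Other approaches obtain identifiability from non-Gaussian errors (Shimizu et al., 2006) or equal error variances (Strieder and Drton, 2023).

Experiments can replace such assumptions, but the literature on their design mostly aims at the graph. Learning it can take on the order of $p$ single-variable experiments (Eberhardt et al., 2006). Methods that orient all edges or selected edges economically start from the correct equivalence class (Hauser and Bühlmann, 2014; Choo and Shiragur, 2023; Shiragur et al., 2023). Hyttinen et al. (2012) and Mazaheri et al. (2026) use interventions to remove or weaken faithfulness, again with the whole structure as the target. The sequential method of Xu and Zhang (2026) works with a minimal edge strength. Invariant prediction (Peters et al., 2016) is valid without faithfulness, but concerns direct causes, and its power depends on the environments supplied.

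We know of no earlier result in which far fewer than $p$ single-knockout samples give uniformly short intervals for the true effects of all mediators without faithfulness.

**Our contributions.** We prove such a result for linear models without hidden confounders, under the assumptions of Section 2.3.

1. *Observational data leave little undetermined* (Theorem 3.1). Under an in-degree bound $q$ and bounded eigenvalues, all possible values of $\eta_j^2$ are at most $C^q\nu_j$. Here $\nu_j$ is an explicit function of the covariances, and $\sum_j\nu_j$ is bounded independently of $p$.
2. *One batch of knockouts gives root-$N$ inference* (Theorem 4.1). Under the same conditions, allocating $N$ samples according to an estimate of $\nu$ gives simultaneous intervals of length $O(\sqrt{\log p/N})$ for fixed $q$. No equivalence class is estimated.
3. *A few adaptive rounds allow larger degrees* (Theorem 5.1). Under a bound $q$ on the total degree, the dependence on $q$ becomes quasi-polynomial. It is polynomial under an additional local stability condition.
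4. *Lower bounds* (Theorem 6.1). The rate is optimal for fixed $q$ and $n\asymp N\ll p$. Some dependence on $q$ is unavoidable, and for one-batch designs it is exponential.

Several ingredients have precedents. Bounding the number of large marginal correlations by an eigenvalue is familiar from sure screening (Fan and Lv, 2008). Ke et al. (2014) use the covariance graph to counter signal cancellation in regression. Our score $\nu$ is a centrality in the sense of Katz (1953). Our test of an adjustment set is a first-moment form of invariance (Peters et al., 2016), related to sparse instrumental variable regression (Pfister and Peters, 2022). Section 5 uses the decay argument of Demko et al. (1984) and a linear program like that of Cai et al. (2011).

*Organization.* Section 2 gives the setup. Section 3 treats observational data alone. Sections 4 and 5 present the two designs, and Section 6 the lower bounds. Section 7 is a discussion. All proofs are in Appendix A.

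## 2. Preliminaries

### 2.1 Problem Setup

The vector $\mathbf X=(X_1,\dots,X_p)^T$, with mean $\boldsymbol\mu$, follows a linear structural equation model (LSEM)
$$\mathbf X-\boldsymbol\mu\leftarrow B^T(\mathbf X-\boldsymbol\mu)+\boldsymbol\epsilon .$$
Here $B_{ik}$ is the weight of the edge $i\to k$ in a DAG. The errors are independent and centered, with variances $\sigma_i^2>0$.

The variables fall into four groups: covariates $X_1,\dots,X_{t-1}$, the treatment $X_t$, the mediators indexed by $\mathcal M=\{t+1,\dots,p-1\}$, and the response $X_p$. No edge leads from a later group to an earlier one. The causal order within $\mathcal M$ is unknown. We write $\mathrm{Pa}(j)$ and $\mathrm{Ch}(j)$ for the parents and children of $j$ *within* $\mathcal M$.

The total effect of $X_i$ on $X_k$ is $\theta_{ik}=\{(I-B)^{-1}\}_{ik}$. The individual mediation effect of $X_j$ is the part of the treatment effect that disappears when $X_j$ is held fixed. By Proposition 2.1 of Chakrabortty et al. (2018), it equals
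$$\eta_j=\theta_{tj}\,\theta_{jp},\qquad j\in\mathcal M .$$
The factor $\theta_{tj}$ is the coefficient of $X_t$ in the regression of $X_j$ on $X_1,\dots,X_t$. The difficulty lies in $\theta_{jp}$.

We first observe $n$ independent copies of $\mathbf X$. We may then request up to $N$ *knockout samples*. Each is an independent draw of the whole vector under $do(X_i=0)$, for one mediator $i$ of our choice. A design is *one-batch* if all choices are made before any knockout sample is seen.

### 2.2 Notations

Let $\mathbf X^\dagger$ be the residual of the linear regression of $\mathbf X_{\mathcal M}$ on $X_1,\dots,X_t$, and put
$$\Sigma=\operatorname{Cov}(\mathbf X^\dagger),\qquad v=\operatorname{Cov}(\mathbf X^\dagger,X_p).$$
Vectors below are indexed by $\mathcal M$, and $e_j$ is a coordinate vector. Entries of a subscripted vector are written as $a_i(k)$. The symbol $\circ$ denotes the entrywise product, and $\|\cdot\|$ is the Euclidean or spectral norm. Define
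$$a_i=(\theta_{ik})_{k\in\mathcal M},\qquad w_j=e_j-(B_{kj})_{k\in\mathcal M},\qquad u_j=w_j/\sigma_j^2 .$$

For a candidate parent set $S\subseteq\mathcal M\setminus\{j\}$, let $F=S\cup\{j\}$. Let $u_{j|S}$ be $\Sigma_{FF}^{-1}e_j$, padded with zeros, and set
$$\sigma^2_{j|S}=1/u_{j|S}(j),\qquad w_{j|S}=\sigma^2_{j|S}\,u_{j|S},\qquad \beta_{j|S}=u_{j|S}^Tv .$$
Thus $w_{j|S}^T\mathbf X^\dagger$ is the residual of $X_j^\dagger$ on $\mathbf X_S^\dagger$. The number $\beta_{j|S}$ is the coefficient of $X_j$ in the regression of $X_p$ on $X_j$, $\mathbf X_S$ and $X_1,\dots,X_t$.

**Lemma 2.1.** *Under $do(X_i=0)$, the data have the law of $(X_k-\theta_{ik}X_i)_{k\le p}$. Moreover, for $i,j\in\mathcal M$,*
$$w_j^Ta_i=1\{i=j\},\qquad \Sigma u_j=a_j,\qquad \theta_{jp}=u_j^Tv,\qquad \Sigma^{-1}=\sum_{l\in\mathcal M}w_lu_l^T .$$
*Finally, $u_j=u_{j|\mathrm{Pa}(j)}$, $w_j=w_{j|\mathrm{Pa}(j)}$ and $\theta_{jp}=\beta_{j|\mathrm{Pa}(j)}$.*

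### 2.3 Assumptions

Let $\kappa\ge1$ and $q\ge1$, and write $d=q+1$. We treat $\kappa$, $q$ and $t$ as known. Constants $C,c>0$ depend only on $\kappa$ and $t$.

**Assumption 2.1** (Sub-Gaussian errors and effective knockouts). For all $i\le p$, $\|\epsilon_i\|_{\psi_2}\le\kappa\sigma_i$ and $\operatorname{Var}(X_i)\le\kappa$. For all $i\in\mathcal M$, $|\mu_i|\ge1/\kappa$.

**Assumption 2.2** (Local eigenvalue bounds). The matrix $\operatorname{Cov}(X_1,\dots,X_t)$ and all principal submatrices of $\Sigma$ of order at most $d$ have eigenvalues in $[1/\kappa,\kappa]$.

**Assumption 2.3** (Global eigenvalue bound). $\lambda_{\max}(\Sigma)\le\kappa$.

**Assumption 2.4** (Sparsity). For all $j\in\mathcal M$, either (a) $|\mathrm{Pa}(j)|\le q$, or, more strongly, (b) $|\mathrm{Pa}(j)|+|\mathrm{Ch}(j)|\le q$.

The treatment may affect every mediator, and every mediator may be a parent of the response. Errors may be Gaussian, edges may be arbitrarily weak, and paths may cancel.

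Chakrabortty et al. (2018) impose sub-Gaussianity, local eigenvalue bounds and a degree bound, but not Assumption 2.3. Theorem 5.1(ii) dispenses with that assumption at the cost of a factor $\|v\|$ in the error.

Hats denote sample versions computed from the observational data. From $m$ knockout samples of $i$, with mean $\bar{\mathbf X}^{(i)}$, we estimate $a_i$ by
$$\hat a_i=(\hat{\boldsymbol\mu}_{\mathcal M}-\bar{\mathbf X}^{(i)}_{\mathcal M})/\hat\mu_i .$$

**Lemma 2.2.** *Suppose Assumptions 2.1, 2.2 and 2.4(a) hold. There is a constant $C_0\ge2\kappa$ with the following property. Put $\xi_m=C_0\sqrt{\log p/m}$, and suppose $\xi_n\le1$. Take at most $p^2$ knockout experiments whose targets and sizes $m\le n$ are functions of the observational data. With probability at least $1-1/p$:*

- *all entries of $\hat\Sigma-\Sigma$, $\hat v-v$ and $(\hat\theta_{tj}-\theta_{tj})_j$ are at most $\xi_n$ in absolute value;*
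- *$\|\hat a_i-a_i\|_\infty\le\xi_m$ in each experiment.*

We write $\xi=\xi_N$. In Sections 4 and 5 we assume, for a sufficiently small $c$, that
$$N\le n,\qquad d^2\sqrt{\log p/N}\le c. \tag{2.1}$$
Let $\tilde\Sigma$ and $\tilde v$ be obtained by soft-thresholding each entry of $\hat\Sigma$ and $\hat v$ at level $\xi$. Our algorithms stop without output if a step is undefined or the budget would be exceeded. This does not happen on the event of Lemma 2.2.

## 3. Bounding Individual Mediation Effects without Faithfulness

**Example 1.** Let $V$, $V'$, $E$ and $\epsilon_p$ be independent standard normal variables. Take $\mathbf X^\dagger=(V,V',Z)$ with $Z=V-V'+E$, and let $X_p=V+V'+\epsilon_p$. The mediators are faithful to $V\to Z\leftarrow V'$, so MIDA assigns no effect to $Z$. Marginal and multiple regression agree with this.

However, the same distribution is generated by
$$Z=V+\epsilon,\qquad V'=(V-Z)/2+\epsilon',$$
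with error variances $2$ and $1/2$. In this model the total effect of $Z$ on $X_p$ is $-1/2$.

Without faithfulness, we must therefore allow for about $p^q$ adjustment sets for each mediator, and each mediator may use a different one. The next result shows that this freedom is nevertheless limited. Define
$$\nu=\sum_{l\ge0}\Big(\frac{\Sigma\circ\Sigma}{2\kappa^2}\Big)^{l}(v\circ v). \tag{3.1}$$
A mediator has a large score if it is correlated with the response or with other mediators that have large scores.

**Theorem 3.1** (Square-summability of the possible effects). *Suppose $\operatorname{Var}(X_i)\le\kappa$ for all $i$, and Assumptions 2.2 and 2.3 hold. Then $\sum_j\nu_j\le2\kappa^2$, and*
$$\max_{|S|\le q}|\beta_{j|S}|\le d\,(4\kappa^2)^d\sqrt{\nu_j}\qquad(j\in\mathcal M).$$
*Let $\bar\eta_j$ be the largest value of $|\eta_j|$ over all LSEMs as in Section 2.1 that satisfy Assumption 2.4(a) and have covariance matrix $\operatorname{Cov}(\mathbf X)$. Then $\sum_j\bar\eta_j^2\le C^q$.*

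Hence at most $C^q/\delta^2$ mediators can have an effect of size $\delta$ in any sparse explanation of the data, however large $p$ is.

## 4. Inference from One Batch of Knockouts

Theorem 3.1 suggests knocking out each of the remaining candidates and measuring the response. That would spend about $\delta^{-2}$ samples on each of about $\delta^{-2}$ candidates, and so gives a rate of only $N^{-1/4}$.

We instead use each knockout to test the adjustment sets of all mediators at once. By Lemma 2.1, the correct residual for $j$ keeps its mean when another mediator is knocked out. The constant $C_1$ below is fixed in (A.4).

**Algorithm 4.1** (One-batch design and confidence intervals).

1. Compute $\hat\nu$ from (3.1), with $\tilde\Sigma$ and $\tilde v$ in place of $\Sigma$ and $v$. Let $T=\{i:\hat\nu_i\ge\xi^2\}$.
2. For each $i\in T$, take $n_i=\lfloor N\hat\nu_i/(2\kappa^2)\rfloor$ knockout samples of $i$ and compute $\hat a_i$.
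3. For each $j\in\mathcal M$, *retain* those sets $S\subseteq\mathcal M\setminus\{j\}$ with $|S|\le q$ that satisfy
$$|\hat w_{j|S}^T\hat a_i-1\{i=j\}|\le C_1d^2\xi_{n_i}\qquad\text{for all }i\in T .$$
4. Let $I_j$ be the smallest interval containing $\hat\theta_{tj}\hat\beta_{j|S}\pm C_1d^2\xi$ for every retained $S$.

**Theorem 4.1** (Simultaneous root-$N$ intervals for the true effects). *Suppose Assumptions 2.1–2.3, Assumption 2.4(a) and (2.1) hold. With probability at least $1-1/p$, Algorithm 4.1 uses at most $N$ knockout samples, on at most $N/\log p$ distinct mediators, and*
$$\eta_j\in I_j,\qquad \operatorname{length}(I_j)\le C^{q^2}\sqrt{\frac{\log p}{N}}\qquad\text{for all }j\in\mathcal M .$$
*Under Assumption 2.4(b), the factor $C^{q^2}$ can be replaced by $C^q$.*

**Corollary 4.1** (Confirmatory selection of mediators). *Suppose Assumptions 2.1–2.3 and 2.4(a) hold. Let $0<\delta\le1$ and $N=\lceil C^{q^2}\delta^{-2}\log p\rceil\le n$, with $C$ sufficiently large. With probability at least $1-1/p$, the set $\{j:0\notin I_j\}$ contains every $j$ with $|\eta_j|\ge\delta$ and no $j$ with $\eta_j=0$. At most $2C^{q^2}\delta^{-2}$ distinct mediators are knocked out.*

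The number of distinct knockouts is thus bounded independently of $p$. The error control is familywise and refers to the true set of mediators.

## 5. Adaptive Designs for Growing Degrees

We now work under Assumption 2.4(b). Since $\theta_{jp}=\sum_ku_j(k)v_k$, it suffices to learn the edges out of each $k$ with accuracy proportional to $1/|v_k|$.

A knockout of $l$ reveals the edges *into* $l$, because $u_l=\Sigma^{-1}a_l$. We must therefore locate the children of $k$. Cancellation can hide a child from the $k$-th column of $\Sigma^{-1}$, but a child can only be hidden in this way if it is a parent of another child. This suggests a local search.

The search uses a list $\mathcal L(i)\ni i$ for each mediator. We consider two choices.

- *Singleton lists:* $\mathcal L(i)=\{i\}$.
- *Wide lists:* let $\zeta=(24\kappa^4d^2)^{-1}$ and $r=\lceil4\kappa^2\log(8\kappa^3d)\rceil$. Join distinct $i$ and $k$ if $|\hat\Sigma_{ik}|>2\zeta$. Let $\mathcal L(i)$ be the ball of radius $r$ around $i$ in this graph.

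Put $L=\max_i|\mathcal L(i)|$ and $R=\kappa^3d^{3/2}$. For a vector $b$, define $\mathrm{Solve}_\varepsilon(b)$ by minimizing $\|\hat\Sigma u-b\|_\infty$ over $\|u\|_1\le R$, and then setting to zero all entries of absolute value at most $\varepsilon$.

**Algorithm 5.1** (Adaptive design). Start with the matrix $\hat U=0$. Let
$$m_k=\big\lfloor N\tilde v_k^2/(d^2L\|\tilde v\|^2)\big\rfloor,$$
with $m_k=0$ if $\tilde v=0$. For all $k$ with $m_k\ge\log p$, run the following search in parallel, with $\varepsilon=\varepsilon_k=4\kappa^6d^2\xi_{m_k}$.

1. Set $P=\{k\}\cup\operatorname{supp}\mathrm{Solve}_\varepsilon(e_k)$.
2. *Examine* every $l\in\bigcup_{i\in P}\mathcal L(i)$ that this search has not yet examined. To do so, take $m_k$ new knockout samples of $l$, compute $\hat u_l=\mathrm{Solve}_\varepsilon(\hat a_l)$, and set $\hat U_{lk}=\hat u_l(k)$.
3. For each such $l$ with $\hat u_l(k)\ne0$, add $\operatorname{supp}\hat u_l$ to $P$. If $P$ has grown, return to step 2.

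Output $\hat\eta_j=\hat\theta_{tj}(\hat U\tilde v)_j$ for all $j\in\mathcal M$.

The algorithm runs in polynomial time. Define the local stability constant
$$\Gamma=1\vee\max_k\ \max_{\emptyset\ne H\subseteq\mathrm{Ch}(k)}\|(I-B_{HH})^{-1}\| .$$

**Theorem 5.1** (Error of the adaptive design). *Suppose Assumptions 2.1, 2.2, 2.4(b) and (2.1) hold. With probability at least $1-1/p$, Algorithm 5.1 uses at most $q+2$ rounds and at most $N$ knockout samples, on at most $N/\log p$ distinct mediators, and the following bounds hold.*

*(i) With wide lists, and under Assumption 2.3,*
$$\max_j|\hat\eta_j-\eta_j|\le d^{\,C\log d}\sqrt{\log p/N}.$$

*(ii) With singleton lists,*
$$\max_j|\hat\eta_j-\eta_j|\le C\,\Gamma d^6(1+\|v\|)\sqrt{\log p/N}.$$

**Remark 5.1.** The constant $\Gamma$ involves only edges between children of a common parent. It equals one if the graph on the mediators has no triangles. It is at most $(1-\|B_{\mathcal{MM}}\|)^{-1}$ if $\|B_{\mathcal{MM}}\|<1$. Neither condition excludes weak edges or cancelling paths. Also $\|v\|^2\le\kappa\lambda_{\max}(\Sigma)$. So if $\Gamma$ is bounded, part (ii) gives uniform consistency when $q$ and $\lambda_{\max}(\Sigma)$ grow like small powers of $N/\log p$.

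## 6. Lower Bounds

Let $\mathcal P_q$ be the class of Gaussian models with $t=1$ that satisfy Assumptions 2.1–2.3 and 2.4(b).

**Theorem 6.1** (Limits of knockout designs). *There are absolute constants $\kappa_0$, $C$ and $c$ such that the following holds whenever $\kappa\ge\kappa_0$, $1\le q\le N\le n$ and $p\ge CN$. Every design with at most $N$ knockout samples, and every estimator, satisfy*
$$\sup_{\mathcal P_q}\ \mathbb P\Big(\max_j|\hat\eta_j-\eta_j|\ge c\,\Delta\Big)\ge\frac14$$
*in each of these cases:*

*(i) $\Delta=\sqrt{q/N}$, even if the observational distribution is known;*

*(ii) $\Delta=\min\{1,\sqrt{\log p/n}\}$, even if the graph on the mediators is known;*

*(iii) $\Delta=2^{q/129}/\sqrt N$, provided the design is one-batch and $N\ge2^q$, even if the observational distribution is known.*

By part (ii), Theorem 4.1 has the minimax rate for fixed $q$ and $n\asymp N\le p/C$. In that regime, not knowing the graph costs only a constant factor. Part (i) shows that sparsity cannot be dropped.

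Part (iii) shows that the exponential factor in Theorem 4.1 is necessary, and it separates the two kinds of design. Take $q=\lfloor\log_2N\rfloor$, with $p\ge CN$ polynomial in $N$. Every one-batch design then has worst-case error of order at least $N^{-1/2+1/129}$. Algorithm 5.1 attains $N^{-1/2+o(1)}$ on the same class.

## 7. Discussion

Under our assumptions, observational data reduce confirmatory inference on all mediators to a number of knockout samples that grows only logarithmically in $p$. This is possible although the graph cannot be learned from so few experiments. The effects on one response are sensitive to only a limited part of the graph, and that part can be located without faithfulness.

The results require linearity, no hidden confounders, perfect knockouts and a full readout of the mediators. The tuning uses $\kappa$ and $q$, and we have not optimized constants or studied numerical performance. Algorithm 4.1 takes time $p^{q+O(1)}$.

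Two questions remain open. For adaptive designs, the dependence on $q$ lies between $\sqrt q$ and $q^{O(\log q)}$, and we do not know its true order. We also do not know whether the factor $\|v\|$ in Theorem 5.1(ii) can be replaced by a power of $\log p$.

## Appendix A. Proofs of All Results

### A.1 Proof of Lemma 2.1

By acyclicity, a change in $\epsilon_i$ leaves the parents of $X_i$ unchanged. Forcing $X_i$ to zero is therefore the same as subtracting the unperturbed value of $X_i$ from $\epsilon_i$. This subtracts $\theta_{ik}X_i$ from $X_k$.

Next, $\mathbf X^\dagger=\sum_{i\in\mathcal M}a_i\epsilon_i$ and $\epsilon_j=w_j^T\mathbf X^\dagger$. Hence the matrix with rows $w_j^T$ is the inverse of the matrix with columns $a_i$. This gives $w_j^Ta_i=1\{i=j\}$ and the formula for $\Sigma^{-1}$.

Taking covariances with $\epsilon_j$ gives $\Sigma w_j=\sigma_j^2a_j$ and $v^Tw_j=\sigma_j^2\theta_{jp}$. Finally, $u_j$ is supported on $F=\mathrm{Pa}(j)\cup\{j\}$, and $a_j$ agrees with $e_j$ on $F$. So $u_j$ equals $\Sigma_{FF}^{-1}e_j$ on $F$. ∎

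We record some bounds for later use. Under Assumptions 2.1, 2.2 and 2.4(a), for $|S|\le q$,
$$\kappa^{-1}\le\sigma^2_{j|S}\le\kappa,\qquad\|u_{j|S}\|\le\kappa,\qquad\|w_{j|S}\|\le\kappa^2,\qquad |a_i(k)|,\ |v_k|,\ |\theta_{tj}|,\ |\beta_{j|S}|\le\kappa. \tag{A.1}$$
The first three follow from Assumption 2.2. The others follow from Cauchy–Schwarz and the fact that a projection does not increase variance.

Similarly $v^T\Sigma^{-1}v\le\operatorname{Var}(X_p)$, so $\|v\|^2\le\kappa\lambda_{\max}(\Sigma)$. Under Assumption 2.3, therefore, $v$ and every row of $\Sigma$ have norm at most $\kappa$.

### A.2 Proof of Lemma 2.2

Any linear combination $Z$ of the errors satisfies $\|Z\|_{\psi_2}\le C\operatorname{Var}(Z)^{1/2}$. Apply the Hoeffding and Bernstein inequalities (Vershynin, 2018, Chapter 2) and a union bound. With probability at least $1-1/(2p)$, all observational means and covariances are within $C\sqrt{\log p/n}$ of their population values.

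Each of $\Sigma_{ik}$, $v_i$ and $\theta_{tj}$ is a function of a covariance matrix of order at most $t+2$, in which only the block $\operatorname{Cov}(X_1,\dots,X_t)$ is inverted. These functions are $C$-Lipschitz in a $c$-neighborhood of the truth. If $C_0$ is large, then $\xi_n\le1$ places the sample covariances in that neighborhood and also ensures $|\hat\mu_i|\ge1/(2\kappa)$. This proves the first claim.

For the second claim, write
$$\hat\mu_i\{\hat a_i(k)-a_i(k)\}=(\hat\mu_k-\theta_{ik}\hat\mu_i)-\bar X_k^{(i)} .$$
By Lemma 2.1, the two terms on the right are means of $n$ and $m$ copies of $X_k-\theta_{ik}X_i$. After centering, this variable has bounded sub-Gaussian norm. The first mean has already been controlled. For the second, apply Hoeffding's inequality conditionally on the observational data, with a union bound over at most $p^3$ entries. ∎

### A.3 Proof of Theorem 3.1

The following lemma is the main tool for Sections 3 and 4. Put $K=(4\kappa^2)^d$.

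**Lemma A.1.** *Suppose Assumption 2.2 holds, and let positive weights $\omega_i$ satisfy*
$$\Big(\sum_k\Sigma_{ik}^2\omega_k^2\Big)^{1/2}\le4\kappa\,\omega_i\qquad(i\in\mathcal M). \tag{A.2}$$
*Then $|(\Sigma_{FF}^{-1})_{ik}|\,\omega_k\le K\omega_i$ whenever $|F|\le d$ and $i,k\in F$.*

*Proof.* Let $D=\operatorname{diag}(\omega_i:i\in F)$ and $M=D^{-1}\Sigma_{FF}D$. By (A.2), each row of $M$ has norm at most $4\kappa$. Hadamard's inequality bounds each cofactor of $M$ by $(4\kappa)^{|F|-1}$. Also $\det M=\det\Sigma_{FF}\ge\kappa^{-|F|}$. So every entry of $M^{-1}=D^{-1}\Sigma_{FF}^{-1}D$ is at most $K$ in absolute value. ∎

The column sums of $\Sigma\circ\Sigma$ are at most $\kappa^2$. Hence (3.1) converges, $\sum_j\nu_j\le2\|v\|^2\le2\kappa^2$, and
$$\nu_i=v_i^2+\frac1{2\kappa^2}\sum_k\Sigma_{ik}^2\nu_k . \tag{A.3}$$
It follows that, for any $s>0$, the weights $\omega_i=\sqrt{\nu_i}+s$ satisfy (A.2) and $|v_i|\le\omega_i$. With $F=S\cup\{j\}$, Lem A.1 gives
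$$|\beta_{j|S}|\le\sum_{k\in F}|(\Sigma_{FF}^{-1})_{jk}|\,|v_k|\le dK\omega_j .$$
Let $s\downarrow0$. The last claim follows because $\eta_j=\theta_{tj}\beta_{j|\mathrm{Pa}(j)}$ in every admissible model, and $|\theta_{tj}|\le\kappa$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.1

We work on the event of Lemma 2.2. The argument is then deterministic.

*Step 1: The design.* Entrywise, $|\tilde\Sigma|\le|\Sigma|\le|\tilde\Sigma|+2\xi$, and likewise for $\tilde v$. Thus $\hat\nu$ is well defined, $\sum_i\hat\nu_i\le2\kappa^2$, and (A.3) holds for $(\hat\nu,\tilde v,\tilde\Sigma)$. In particular, $\sum_in_i\le N$.

Since $C_0\ge2\kappa$, every $i\in T$ has $n_i\ge N\hat\nu_i/(4\kappa^2)\ge\log p$. So $|T|\le N/\log p$.

Put $\omega_i=\sqrt{\hat\nu_i}+\xi$. Then $|v_i|\le2\omega_i$. Condition (A.2) also holds, because
$$\Big(\sum_k\Sigma_{ik}^2\omega_k^2\Big)^{1/2}\le\Big(\sum_k\tilde\Sigma_{ik}^2\hat\nu_k\Big)^{1/2}+2\xi\Big(\sum_k\hat\nu_k\Big)^{1/2}+\kappa\xi\le4\kappa\omega_i .$$
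Finally, $\omega_i\xi_{n_i}\le4\kappa\xi$ for $i\in T$, and $\omega_i\le2\xi$ for $i\notin T$.

*Step 2: Coverage.* For $|F|\le d$, we have $\|\hat\Sigma_{FF}-\Sigma_{FF}\|\le d\xi$. By (2.1) and (A.1), the vectors $\hat u_{j|S}$ and $\hat w_{j|S}$ are therefore within $Cd\xi$ of their targets in Euclidean norm. They are within $Cd^{3/2}\xi$ in $\ell_1$ norm. Hence there is a constant $C_1$ such that, for all $j$, all $|S|\le q$ and all $i\in T$,
$$|\hat w_{j|S}^T\hat a_i-w_{j|S}^Ta_i|\le C_1d^2\xi_{n_i},\qquad|\hat\theta_{tj}\hat\beta_{j|S}-\theta_{tj}\beta_{j|S}|\le C_1d^2\xi . \tag{A.4}$$
By Lemma 2.1, the set $\mathrm{Pa}(j)$ is retained and $\eta_j\in I_j$.

*Step 3: What retention implies.* Fix $j$ and a retained set $S$. Put
$$h=w_{j|S}-w_j,\qquad g_i=h^Ta_i=w_{j|S}^Ta_i-1\{i=j\}.$$
The vector $h$ has at most $2q$ nonzero entries. For $i\in T$, retention and (A.4) give $|g_i|\le2C_1d^2\xi_{n_i}$. For $i\notin T$, (A.1) gives $|g_i|\le2\kappa^3\sqrt d$. By Step 1,
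$$G:=\max_i\omega_i|g_i|\le Cd^2\xi .$$

*Step 4: From $g$ to $h$.* We claim that
$$\max_k\omega_k|h_k|\le K_qG, \tag{A.5}$$
where $K_q=C^{q^2}$ under Assumption 2.4(a) and $K_q=C^q$ under Assumption 2.4(b).

Lemma A.1 gives $|u_i(l)|\omega_i\le K\omega_l$. Since $a_i=\Sigma u_i$, condition (A.2) yields
$$|a_i(k)|\,\omega_i\le K\sum_{l\in\mathrm{Pa}(i)\cup\{i\}}|\Sigma_{kl}|\,\omega_l\le K'\omega_k,\qquad K'=4\kappa\sqrt d\,K .$$
List the support of $h$ in a causal order $\prec$. For $i$ in this support, $g_i=h_i+\sum_{k\succ i}a_i(k)h_k$. Therefore
$$\omega_i|h_i|\le G+K'\sum_{k\succ i}\omega_k|h_k| .$$
Backward induction gives (A.5) with $K_q=(1+K')^{2q}\le C^{q^2}$.

Under Assumption 2.4(b), use instead the expansion $h=\sum_lg_lw_l$. At most $d$ indices $l$ have $w_l(k)\ne0$. For each of them, Lemma A.1 gives $|w_l(k)|\omega_k\le\kappa K\omega_l$. So (A.5) holds with $K_q=d\kappa K\le C^q$.

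*Step 5: Length.* We have $\sigma^2_{j|S}=(\Sigma w_{j|S})_j$ and $w_j^Tv=\theta_{jp}(\Sigma w_j)_j$. Hence
$$\sigma^2_{j|S}(\beta_{j|S}-\theta_{jp})=h^Tv-\theta_{jp}(\Sigma h)_j=\sum_kh_k(v_k-\theta_{jp}\Sigma_{kj}).$$
Lemma A.1 gives $|\theta_{jp}|\le2dK\omega_j$, and (A.2) gives $|\Sigma_{kj}|\omega_j\le4\kappa\omega_k$. Consequently,
$$|v_k-\theta_{jp}\Sigma_{kj}|\le(2+8\kappa dK)\,\omega_k .$$
By (A.5),
$$|\beta_{j|S}-\theta_{jp}|\le2q\kappa(2+8\kappa dK)K_qG .$$
This holds for every retained $S$. Together with (A.4) and $|\theta_{tj}|\le\kappa$, it proves the theorem.

For the corollary, the stated choice of $N$ ensures (2.1) and makes every interval shorter than $\delta$. ∎

### A.5 Proof of Theorem 5.1

For each pair $(l,k)$, imagine that $m_k$ knockout samples of $l$ are drawn in advance and revealed only on request. The sizes depend only on the observational data, so Lemma 2.2 applies. We work on its event.

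*Step 1: Accuracy of the linear programs.* By Lemma 2.1,
$$\Sigma^{-1}e_k=\sum_{l\in\mathrm{Ch}(k)\cup\{k\}}u_l(k)\,w_l . \tag{A.6}$$
By (A.1), each $u_l$ and each column of $\Sigma^{-1}$ has $\ell_1$ norm at most $R$.

Let $b$ be $e_k$ or $a_l$, and let $\hat b$ be the corresponding input to Solve. The vector $\Sigma^{-1}b$ is feasible, with objective value at most $R\xi_n+\xi_{m_k}$. A minimizer $u$ therefore satisfies $\|\Sigma u-b\|_\infty\le2(R\xi_n+\xi_{m_k})$. Since $m_k\le n/d^2$,
$$\|u-\Sigma^{-1}b\|_\infty\le2R(R\xi_n+\xi_{m_k})\le\varepsilon_k .$$
After thresholding, the support is contained in that of $\Sigma^{-1}b$, and each entry has error at most $2\varepsilon_k$.

*Step 2: Cost.* By Step 1 and (A.6), the set $P$ stays inside the union of the supports of the $w_l$ with $l\in\mathrm{Ch}(k)\cup\{k\}$. This union has at most $d^2$ elements. Each search thus examines at most $d^2L$ mediators. The total number of samples is at most $d^2L\sum_km_k\le N$, and each experiment has at least $\log p$ samples.

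The set $P$ grows only when a new member of $\mathrm{Ch}(k)\cup\{k\}$ is examined. So there are at most $d+1$ rounds.

*Step 3: The children that are missed.* Fix a completed search for $k$, and write $\varepsilon=\varepsilon_k$. Let $H$ be the set of unexamined children of $k$. Define
$$x=(u_l(k))_{l\in H},\qquad\rho=\sum_{l\in H}x_lw_l=\Sigma^{-1}e_k-\sum_{l\text{ examined}}\sigma_l^2u_l(k)\,u_l .$$

Take $i\notin P$. Then $|(\Sigma^{-1})_{ik}|\le2\varepsilon$. For each examined $l$, either $\hat u_l(k)=0$ or $\hat u_l(i)=0$. So one of $|u_l(k)|$ and $|u_l(i)|$ is at most $2\varepsilon$, while the other is at most $\kappa$. At most $d$ terms of the sum are nonzero, and hence
$$|\rho_i|\le4\kappa^2d\,\varepsilon\qquad(i\notin P). \tag{A.7}$$

With singleton lists, $H$ is disjoint from $P$. Since $\rho_H=(I-B_{HH})x$, we obtain
$$\|x\|\le4\kappa^2\Gamma d^{3/2}\varepsilon. \tag{A.8}$$

*Step 4: Wide lists.* Now suppose Assumption 2.3 holds. By (2.1), $\xi_n\le\zeta$. Joined pairs therefore have $|\Sigma_{ii'}|>\zeta$, and other distinct pairs have $|\Sigma_{ii'}|\le3\zeta$. The graph has degree at most $\kappa^2/\zeta^2$, so
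$$L\le(1+\kappa^2/\zeta^2)^r\le d^{\,C\log d}.$$

We next show that
$$l\notin\mathcal L(i)\quad\Longrightarrow\quad|w_l(i)|\le\frac1{2\kappa d}. \tag{A.9}$$
Let $F=\mathrm{Pa}(l)\cup\{l\}$. We may suppose that $i\in F$. Obtain $\Sigma^\circ$ from $\Sigma_{FF}$ by setting to zero the off-diagonal entries of pairs that are not joined. Then $\|\Sigma^\circ-\Sigma_{FF}\|\le3d\zeta$. So $\Sigma^\circ$ has eigenvalues in $[1/(2\kappa),2\kappa]$, and
$$\|(\Sigma^\circ)^{-1}-\Sigma_{FF}^{-1}\|\le6\kappa^2d\zeta=\frac1{4\kappa^2d}.$$
Expand
$$(\Sigma^\circ)^{-1}=\frac1{2\kappa}\sum_{s\ge0}\Big(I-\frac{\Sigma^\circ}{2\kappa}\Big)^s .$$
Terms with $s\le r$ have zero $(i,l)$ entry. The remaining terms contribute at most $2\kappa e^{-r/(4\kappa^2)}\le1/(4\kappa^2d)$. Since $w_l(i)=\sigma_l^2(\Sigma_{FF}^{-1})_{il}$, this proves (A.9).

The matrix $(w_l(i))_{i\in P,\,l\in H}$ has at most $d^2$ nonzero entries, and (A.9) applies to each. Hence $\|\rho_P\|\le\|x\|/(2\kappa)$.

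On the other hand, $\rho^T\Sigma\rho=\sum_{l\in H}\sigma_l^2x_l^2$, so $\|\rho\|\ge\|x\|/\kappa$. As $\rho$ has at most $d^2$ nonzero entries, (A.7) gives
$$\|x\|\le2\kappa\|\rho_{\mathcal M\setminus P}\|\le8\kappa^3d^2\varepsilon . \tag{A.10}$$

*Step 5: The final error.* Let $Q=d^2$ for wide lists and $Q=\Gamma d^{3/2}$ for singleton lists. For each searched $k$, Step 1 together with (A.8) or (A.10) gives
$$\max_j|\hat U_{jk}-u_j(k)|\le CQ\varepsilon_k .$$
The definition of $m_k$ gives $\varepsilon_k|\tilde v_k|\le Cd^3\sqrt L\,\|v\|\xi$.

For each unsearched $k$, we have $|\tilde v_k|\le Cd\sqrt L\,\|v\|\xi$ and $|\hat U_{jk}-u_j(k)|\le\kappa$.

Row $j$ of $\hat U$ is supported on $\mathrm{Pa}(j)\cup\{j\}$. Summing over these at most $d$ indices,
$$|(\hat U\tilde v)_j-\theta_{jp}|\le\sum_k|\hat U_{jk}-u_j(k)|\,|\tilde v_k|+2\xi\|u_j\|_1\le CQd^4\sqrt L\,(1+\|v\|)\,\xi .$$
Multiplying by $\hat\theta_{tj}$ changes only the constant. For singleton lists $L=1$, which gives (ii). For wide lists, Step 4 and $\|v\|\le\kappa$ give (i). ∎

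### A.6 Proof of Theorem 6.1

In all constructions, $X_1$ and $\epsilon_p$ are standard normal, and
$$X_j=1+X_1+X_j^\dagger\quad(j\in\mathcal M),\qquad X_p=\gamma^T\mathbf X^\dagger+\epsilon_p .$$
Thus $\mu_j=\theta_{1j}=1$ and $\eta_j=\theta_{jp}$. Unused coordinates of $\mathbf X^\dagger$ are independent standard normals. In each case $\|\gamma\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded by absolute constants, which determines $\kappa_0$.

Any ordering of the mediators defines an LSEM with the same observational law. To obtain it, take $\epsilon_j$ to be the residual of $X_j^\dagger$ on its predecessors. In that model, $\theta_{jp}$ is the coefficient of $X_j^\dagger$ in the regression of $X_p$ on $X_j^\dagger$ and its predecessors.

**Lemma A.2.** *Suppose two orderings give errors $\epsilon_i$ and $\epsilon_i'$ for mediator $i$. The Kullback–Leibler divergence between their laws under $do(X_i=0)$ is at most $C\,\mathbb E(\epsilon_i-\epsilon_i')^2$.*

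*Proof.* Given $X_1$, the vector $\mathbf Y=(\mathbf X_{\mathcal M},X_p)$ is Gaussian. Its covariance $\Psi$ has eigenvalues bounded above and away from zero. The knockout replaces $\mathbf Y$ by $\mathbf Y-\alpha Y_i$, where $\alpha=\operatorname{Cov}(\mathbf Y,\epsilon_i)/\operatorname{Var}(\epsilon_i)$. Hence $\|\alpha\|\le C$ and $\|\alpha-\alpha'\|^2\le C\,\mathbb E(\epsilon_i-\epsilon_i')^2$.

The two conditional means differ by $(1+X_1)(\alpha-\alpha')$. Put $f=\Psi_{\cdot i}/\Psi_{ii}$. On the coordinates other than $i$, the conditional covariance after the knockout is
$$\Psi-\Psi_{ii}ff^T+\Psi_{ii}(f-\alpha)(f-\alpha)^T .$$
On those coordinates, this matrix has eigenvalues in $[c,C]$. Replacing $\alpha$ by $\alpha'$ changes it by at most $C\|\alpha-\alpha'\|$ in Frobenius norm. Apply the formula for the divergence between Gaussian laws, and average over $X_1$. ∎

For a power of two $s$, let $O$ be the $s\times s$ Sylvester–Hadamard matrix divided by $\sqrt s$. It is orthogonal, and its first row is positive. Every other row has $s/2$ positive entries. Write $S_g=\{i:O_{gi}>0\}$.

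**Proof of (i).** Let $s$ be the largest power of two with $2s-1\le q$. Take $b$ independent blocks $(Z,V)$, each of size $2s$, where $V=O^TZ+E$ and $Z,E$ are independent standard normal vectors. Let $\gamma^T\mathbf X^\dagger$ be the sum of all $bs$ variables $E_i$, divided by $\sqrt{bs}$.

In the null model, $Z$ precedes $V$ in each block, and every $Z_g$ has effect zero.

For one block and one index $g$, define an alternative by ordering that block as
$$Z_{-g},\quad V_{S_g},\quad Z_g,\quad V_{S_g^c}.$$
All degrees are at most $2s-1\le q$. The projection of $X_p$ on $(Z,V_{S_g})$ is $(bs)^{-1/2}\sum_{i\in S_g}\{V_i-(O^TZ)_i\}$. The effect of $Z_g$ therefore has magnitude
$$\frac{|S_g|}{s\sqrt b}\ge\frac1{2\sqrt b}.$$

Only the errors of $Z_g$ and $V_{S_g}$ have changed. For $i\in S_g$, the new error is $E_i$ plus $s^{-1/2}$ times a regression residual of $Z_g$. By Lemma A.2, one knockout sample contributes divergence at most $C/s$ if its target is in $V_{S_g}$. It contributes at most $C$ if its target is $Z_g$, and zero otherwise.

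By the chain rule, the divergence from the null to an alternative is the sum of these contributions, weighted by the expected sample counts under the null. The total over all $bs$ alternatives is at most $CN$. Take $b=\lceil2CN/s\rceil$, which uses $O(N)$ mediators. Then some alternative has divergence at most $1/2$. Its effect differs from the null value by at least $c\sqrt{q/N}$. Pinsker's inequality and the two-point bound (Tsybakov, 2009, Chapter 2) give the claim.

**Proof of (ii).** Take $\Sigma=I$ with an empty graph, and $\gamma=\tau e_j$ for $j\in\mathcal M$. Relative to $\gamma=0$, each sample of either kind has divergence at most $\tau^2$. The total divergence is at most $2n\tau^2$. The $p-2$ effect vectors are $\tau$-separated in the maximum norm. Fano's inequality with $\tau=c\min\{1,\sqrt{\log p/n}\}$ gives the claim.

**Proof of (iii).** By (i), we may assume $q\ge258$. Put $s=128$ and $\ell=\lfloor q/129\rfloor-1\ge1$. Take a $127$-ary tree of depth $\ell$, with the children of a vertex $x$ labelled $xg$ for $g=2,\dots,s$.

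Let the root variable $Z_\emptyset$ be $N(0,2)$. At each internal vertex $x$, define
$$V_{x,i}=Z_x/\sqrt s+E_{x,i}\quad(i\le s),\qquad Z_{xg}=\sum_iO_{gi}V_{x,i}+E'_{xg}.$$
At each leaf $x$, add a variable $Z_x'=Z_x+E''_x$. All the variables $E$, $E'$ and $E''$ are independent standard normals.

The rows $g\ge2$ of $O$ sum to zero, so
$$Z_{xg}=\sum_iO_{gi}E_{x,i}+E'_{xg}.$$
Consequently the map from errors to variables has norm bounded by an absolute constant. So does its inverse, by the defining equations. Every $Z_x$ has variance $2$.

Take $b=\lceil2N/127^\ell\rceil\le3N/127^\ell$ independent copies of this system. They contain at most $12N$ mediators and at least $2N$ leaves. Let $\gamma^T\mathbf X^\dagger$ be the sum of the root variables divided by $\sqrt b$.

Fix a leaf $x$, reached along the path $x_0,\dots,x_\ell=x$, where $x_{l+1}=x_lg_l$. Let
$$S=\{V_{x_l,i}: l<\ell,\ i\in S_{g_l}\}.$$
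Consider two orderings. One begins with $(S,Z_x,Z_x')$, and the other with $(S,Z_x',Z_x)$. Both continue with the remaining original ancestors of $Z_x'$, and then with all other mediators in their original order.

Only an ancestral set of size $129\ell+2$ has been reordered. The equations outside it are unchanged, so all degrees are at most $129(\ell+1)\le q$. The two models have the same errors except at $Z_x$ and $Z_x'$.

In the first model, $Z_x'$ has error $E_x''$ and effect zero. To compute its effect in the second, put
$$\bar V_l=\sqrt{2/s}\sum_{i\in S_{g_l}}V_{x_l,i}.$$
Contrasts among the variables in this sum are independent of all the $\bar V$'s and of all the $Z$'s on the path. We may therefore condition on $\bar V_0,\dots,\bar V_{\ell-1}$ in place of $S$.

The covariance matrix $M$ of the $\bar V_l$ is tridiagonal, with diagonal entries $2$ and adjacent entries $1/2$. Moreover,
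$$\operatorname{Cov}(Z_\emptyset,\bar V_l)=\sqrt2\cdot1\{l=0\},\qquad\operatorname{Cov}(Z_x',\bar V_l)=\frac{1\{l=\ell-1\}}{\sqrt2},\qquad\operatorname{Cov}(Z_x',Z_\emptyset)=0 .$$
Since $\det M\le2^\ell$,
$$|\operatorname{Cov}(Z_x',Z_\emptyset\mid S)|=|(M^{-1})_{0,\ell-1}|=\frac{2^{-(\ell-1)}}{\det M}\ge2\cdot4^{-\ell}.$$
Also $\operatorname{Var}(Z_x'\mid S)\le3$. The effect of $Z_x'$ in the second model thus has magnitude at least
$$\frac{2\cdot4^{-\ell}}{3\sqrt b}\ge\frac{2^\ell}{3\sqrt N}.$$

All these models have the same observational law. So a one-batch design has the same distribution under each of them. It touches at most $N$ of the at least $2N$ pairs $(Z_x,Z_x')$. Some pair is therefore untouched with probability at least $1/2$.

On that event, Lemma A.2 shows that the data have the same law under the two models attached to this pair. Under one of them, the error is at least $2^\ell/(6\sqrt N)$ with probability at least $1/4$. Finally, $2^\ell\ge2^{q/129}/4$. ∎
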